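# Local limit theorems at stretched-exponential scales for Linear Stochastic Approximation with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Linear Stochastic Approximation (LSA) is driven by a finite Markov chain, its Polyak–Ruppert average is a discrete random vector. We ask at what scale this discreteness can be seen. For the plug-in estimator the scale is polynomial in the sample size $n$. We show that for the Polyak–Ruppert average it is $\exp(-n^{\Theta(1)})$. For bounded, uniformly ergodic noise and step sizes $c_0(k+k_0)^{-\gamma}$ with $1/2<\gamma<1$, we prove a local limit theorem, with Edgeworth corrections of every order, on convex sets of volume as small as $\exp(-cn^{\delta})$. No density, non-lattice or Cramér condition is imposed. The lowest order gives a multivariate Berry–Esseen bound with the optimal rate $n^{-1/2}$. The proof slides a fixed stretch of noise along the time axis and applies an auxiliary-function argument to the resulting analytic function of time.

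## 1 Introduction

Stochastic approximation underlies many algorithms of reinforcement learning, where the data come from a Markov chain and often take finitely many values. We consider the linear case. To solve $\bar A\theta^\star=\bar b$, one observes a chain $(Z_k)$ with invariant law $\pi$, where $\pi(A)=\bar A$ and $\pi(b)=\bar b$, and computes
$$
\theta_k=\theta_{k-1}-\alpha_k\{A(Z_k)\theta_{k-1}-b(Z_k)\}\in\mathbb R^d,\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k. \tag{1}
$$
Inference rests on the central limit theorem [12, 18]
$$
W_n:=\sqrt n(\bar\theta_n-\theta^\star)\Rightarrow\mathcal N(0,\Sigma_\infty). \tag{2}
$$
Samsonov, Sheshukova, Moulines and Naumov [19] proved the rate $n^{-1/4}$, up to logarithms, for one-dimensional projections in (2). They used it to justify a Gaussian multiplier bootstrap.

Their assumptions allow a finite state space, and their experiments use one. The law of $W_n$ is then atomic, while the limit law and the bootstrap law have densities. This suggests a question:

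*How small can a set be before the Gaussian density stops predicting its probability?*

For a sample mean over a finite chain, atoms of polynomial size put a limit on any approximation by a density. The leading term of $\bar\theta_n$ is almost a sample mean, since it gives the $k$-th observation a weight $Q_k$ close to $\bar A^{-1}$. In [19] the difference $Q_k-\bar A^{-1}$ is an error term, which costs $n^{\gamma-1}$. We show that this same difference hides the discreteness far below every polynomial scale. Our contributions are the following.

- The characteristic function of $W_n$ is at most $\exp(-n^{2\delta})$ at all frequencies between $n^{1/6}$ and $\exp(n^\delta)$, for an explicit $\delta=\delta(\gamma)>0$ (Theorem 1). This holds for every model satisfying the noise assumptions of [19], including lattice models and models with multiplicative noise.
- Edgeworth expansions of every order hold over convex sets, with an error proportional to the volume of the set, down to stretched-exponentially small volumes (Theorem 2). In particular, $W_n$ is within $O(n^{-1/2})$ of an explicit Gaussian law in convex distance (Corollary 1).
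- The stretched-exponential form is optimal up to the value of $\delta$. The result fails for $\gamma=1$, and it fails for the plug-in estimator, which has the same Gaussian limit (Propositions 1 and 2).

Section 2 discusses earlier work. Sections 3 and 4 state the results, and Section 5 treats temporal difference (TD) learning. The remaining proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\operatorname{cum}_r$ for the $r$-th cumulant. In matrix products later factors stand on the left, and empty products equal $I$. The constants $c,C>0$, and the threshold in "for large $n$", may depend on the model, the step-size parameters, the deterministic point $\theta_0$, and the order of a moment or expansion. They do not depend on $n$, the frequency, or the law of $Z_0$.

## 2 Related works

For Markovian noise, Wasserstein bounds in (2) appear in [20, 23]. The convex-distance rate $n^{-1/4}\log n$ for TD learning is proved in [22]. Lauand and Meyn [17] identified the bias caused by Markov dependence under decreasing step sizes. After removing this bias, Cai, Qin and Zhang [9] obtained the Kolmogorov rate $n^{-\gamma/2}$ in dimension one. They allow unbounded coefficients but require $P(z,\cdot)\le C\pi$. For independent noise, Butyrin, Moulines, Naumov and Samsonov [8] proved the optimal rate $n^{-1/2}$ in convex distance. These bounds give no relative accuracy for sets of probability below $n^{-1/2}$. The local limit theorems of Konakov, Mammen and Huang [16] concern unaveraged iterates and innovations that have a density.

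Edgeworth expansions usually require a form of Cramér's condition [4, 6, 14]. For sums of independent copies of a finitely supported variable, they fail at a finite order [11]. It is known that the condition can be weakened [2], and that well-spread weights can replace it, as in rank statistics [1] and generic weighted sums [15]. For random signs with weights $1/k$, a local theorem at scale $\exp(-c\log^2n)$ is obtained in [5]. In our problem the weights are prescribed and nearly constant, and $\bar\theta_n$ is a nonlinear function of dependent data. We know of no earlier superpolynomial anti-concentration bound for it.

Our proof borrows several ideas:

- Conditioning outside well-separated blocks is the method of Götze and Hipp [14].
- Lemma 5 is the classical pigeonhole solution of the Prouhet–Tarry–Escott problem; see [7].
- Lemma 6 follows the pattern of auxiliary functions and extrapolation in transcendence theory [3].
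- Gaining smoothness by moving events in time goes back to the calculus of Carlen and Pardoux on Poisson space [10].
- The recursion for conditional cumulants in Appendix D is of the kind studied in [13].

## 3 Decay of the characteristic function for LSA with Markov noise

Put $x_k=\theta_k-\theta^\star$, $\tilde A=A-\bar A$ and $\varepsilon(z)=A(z)\theta^\star-b(z)$. For these functions, and for $A$ and $b$, a subscript $k$ means evaluation at $Z_k$. Then
$$
x_k=(I-\alpha_kA_k)x_{k-1}-\alpha_k\varepsilon_k. \tag{3}
$$

**A1.** The chain $(Z_k)$ takes values in a Polish space $\mathsf Z$ and has kernel $P$ and invariant law $\pi$. For some $t_{\rm mix}$ and all $k$,
$$
\sup_{z,z'}d_{\rm TV}\big(P^k(z,\cdot),P^k(z',\cdot)\big)\le4^{-\lfloor k/t_{\rm mix}\rfloor}.
$$

**A2.** The functions $A$ and $b$ are bounded and measurable, and $-\bar A$ is Hurwitz. The matrix $\Sigma_\varepsilon=\sum_{j\in\mathbb Z}\mathbb E_\pi[\varepsilon_0\varepsilon_j^\top]$ is positive definite.

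**A3.** For $k\ge1$, $\alpha_k=c_0(k+k_0)^{-\gamma}$, where $c_0>0$, $k_0\ge0$ and $\gamma\in(1/2,1)$ are fixed.

The noise assumptions A1 and A2 are those of [19], and $\Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}$. In [19] the offset $k_0$ grows with $n$, whereas here it is fixed. Set $\alpha_0=\alpha_1$ and
$$
\Gamma_{j:k}=\prod_{i=j}^k(I-\alpha_iA_i),\quad G_{j:k}=\prod_{i=j}^k(I-\alpha_i\bar A),\quad R_k=\sum_{j=k}^{n-1}G_{k+1:j},\quad Q_k=\alpha_kR_k. \tag{4}
$$
We have $R_n=0$ and $R_{k-1}=I+R_k(I-\alpha_k\bar A)$. Telescoping $R_kx_k$ therefore gives
$$
T_n:=\sqrt n\,W_n=R_0x_0-\sum_{k=1}^nQ_k(\varepsilon_k+\tilde A_kx_{k-1}). \tag{5}
$$
Lemma 2 shows that, for $1\le k\le n-n^{(1+\gamma)/2}$,
$$
Q_k=\bar A^{-1}+(\gamma/c_0)\,k^{\gamma-1}\bar A^{-2}+O(k^{2\gamma-2}). \tag{6}
$$
Define
$$
\kappa=\min(1-\gamma,\,2\gamma-1),\qquad \delta=\kappa(1-\gamma)/100. \tag{7}
$$

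**Theorem 1.** *Assume A1–A3. For large $n$ and any law of $Z_0$,*
$$
\big|\mathbb E\,e^{\mathrm i\tau^\top W_n}\big|\le\exp(-n^{2\delta})\qquad\text{whenever}\quad n^{1/6}\le|\tau|\le\exp(n^\delta).
$$

*Outline of the proof.* The full argument is in Appendix C. Take a stretch of stationary noise, and a copy of it in which one block has been resampled. Place both at time $s$, and let $\Delta(s)$ be the resulting change of $T_n$. If $\mathbb Ee^{\mathrm it^\top T_n}$ is not small, then $t^\top\Delta(s)$ must be close to $2\pi\mathbb Z$ for most $s$.

By stationarity, the *same* pair of stretches can be used at every position $s$. Then $s$ enters only through the step sizes, so $\Delta(s)$ is analytic in $s$ however discrete the noise is.

We form a combination $\sum_lp_l\,t^\top\Delta(s+ly)$, with $p_l\in\{0,\pm1\}$, that vanishes to high order at $y=0$. By (6), it is not small for large $y$. Since it has to grow gradually, it takes values away from $2\pi\mathbb Z$ at many integers $y$. This gives the required number of positions at which $t^\top\Delta$ is away from $2\pi\mathbb Z$.

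**Discussion.** The usual analysis keeps $\sum Q_k\varepsilon_k$ in (5) and bounds the rest by a power of $n$. That remainder is far too large at the frequencies of Theorem 1. The argument above treats the full nonlinear statistic, and uses the linear term only to show that $\Delta(s)$ varies with $s$.

## 4 Local Edgeworth expansions for LSA

Define polynomials $\Pi_{n,j}$ by the formal identity in $w$
$$
\exp\Big(\sum_{r\ge3}w^{r-2}\,\frac{\mathrm i^r\operatorname{cum}_r(\tau^\top W_n)}{r!}\Big)=\sum_{j\ge0}w^j\,\Pi_{n,j}(\tau).
$$
The Edgeworth density $\psi_{n,q}$ of order $q\ge0$ is the function with Fourier transform
$$
\exp\Big(\mathrm i\tau^\top\mathbb EW_n-\tfrac12\tau^\top\operatorname{Cov}(W_n)\tau\Big)\sum_{j=0}^q\Pi_{n,j}(\tau).
$$
Put $\epsilon_n=\exp\{-n^\delta/(2d+2)\}$.

**Theorem 2.** *Assume A1–A3. The coefficients of $\Pi_{n,j}$ are $O(n^{-j/2})$. For each $q\ge0$, large $n$, and every convex Borel set $B\subset\mathbb R^d$,*
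$$
\Big|\mathbb P(W_n\in B)-\int_B\psi_{n,q}\Big|\le C\,n^{-(q+1)/2}\min(1,\operatorname{vol}B)+C\epsilon_n. \tag{8}
$$

The proof is in Appendix D. For $q=0$ the approximation can be written in terms of the model. Let
$$
\mu_n=\frac1{\sqrt n}\sum_{k=1}^{n-1}\alpha_kQ_k\sum_{j\ge1}\mathbb E_\pi[\tilde A_j\varepsilon_0],\qquad \Sigma_n=\frac1n\sum_{k=1}^{n-1}Q_k\Sigma_\varepsilon Q_k^\top. \tag{9}
$$

**Corollary 1.** *Assume A1–A3. For large $n$ and every convex Borel set $B$,*
$$
\big|\mathbb P(W_n\in B)-\mathcal N(\mu_n,\Sigma_n)(B)\big|\le Cn^{-1/2}\min(1,\operatorname{vol}B)+C\epsilon_n.
$$
*In particular, every affine hyperplane has probability at most $C\epsilon_n$. Moreover, let $B_n(y)$ be the ball with centre $y$ and radius $r_n$, where $r_n\to0$ and $r_n^d/\epsilon_n\to\infty$. Then $\mathbb P(W_n\in B_n(y))/\operatorname{vol}B_n(y)$ converges to the density of $\mathcal N(0,\Sigma_\infty)$ at $y$, uniformly in $y$.*

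**Discussion.** Up to $O(1/n)$, the matrix $\Sigma_n$ is the one used in [19, Theorem 1]. The bound there is $n^{-1/4}+n^{1/2-\gamma}$, up to logarithms, for projections. Corollary 1 attributes the second term to the shift $\mu_n$, replaces the first by $n^{-1/2}$, and covers convex sets in any fixed dimension. For $d=1$ the shift is that of [9], whose rate $n^{-\gamma/2}$ is thus improved for bounded coefficients. The rate $n^{-1/2}$ is optimal by [8, Proposition 2.3]. Unlike [19], we do not give explicit constants.

The next result shows the limits of Theorem 2. Note that (8), applied to a point, bounds every atom by $C\epsilon_n$.

**Proposition 1.** *(a) If $\mathsf Z$ is finite, $\bar\theta_n$ has an atom of mass at least $|\mathsf Z|^{-n}$. Hence (8) cannot hold with an exponent $\delta>1$.*

*For (b) and (c), let $d=1$, $A\equiv1$ and $\theta_0=0$, and let the $b_k$ be independent symmetric signs.*

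*(b) If $\alpha_k=2/(k+1)$, then $\bar\theta_n$ has an atom of mass at least $n^{-2}$.*

*(c) Assume A3 with $\alpha_1\le1$, and fix $M\ge1$. For large $n$ there are step sizes $\alpha_k'=\alpha_k(1+O(n^{-M}))$, $k<n$, for which $\bar\theta_n$ has an atom of mass at least $cn^{-M-3}$.*

*Proof.* (a) There are at most $|\mathsf Z|^n$ trajectories.

(b) The recursion gives $k(k+1)\theta_k=2\sum_{j\le k}jb_j$. Hence $\bar\theta_n=2n^{-2}\sum_{j<n}(n-j)b_j$, which takes at most $n^2$ values.

(c) Round $Q_k$ to $Q_k'\in n^{-M-2}\mathbb Z$. Set $R'_{n-1}=1$, $R'_{k-1}=1+R'_k-Q'_k$ and $\alpha'_k=Q'_k/R'_k$. Then $|R'_k-R_k|\le n^{-M-1}$, while $R_k\ge1$ and $Q_k\ge\alpha_k\ge c/n$. This gives the bound on $\alpha_k'$. With these steps, (5) reads $T_n=\sum_{k<n} Q_k'b_k$, which takes $O(n^{M+3})$ values. ∎

By (c), the theorems concern the exact schedule and exact arithmetic. They cannot follow from an argument that is insensitive to polynomially small changes of the step sizes.

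## 5 Application to TD learning

Consider a finite Markov decision process with discount factor $\lambda\in[0,1)$, reward $r(s,u)$, and features $\phi(s)$ that span $\mathbb R^d$. Fix a policy whose state chain is irreducible and aperiodic. Let $Z_k$ be the $k$-th transition $z=(s,u,s')$. TD learning is (1) with
$$
A(z)=\phi(s)\{\phi(s)-\lambda\phi(s')\}^\top,\qquad b(z)=r(s,u)\phi(s).
$$
Then A1 holds, and $-\bar A$ is Hurwitz [21]. We assume $\Sigma_\varepsilon\succ0$, which is not automatic: it fails when all rewards vanish.

The least-squares TD estimator $(\sum_{k\le n}A_k)^{+}\sum_{k\le n}b_k$ has the same limit (2) as averaged TD. The two laws differ sharply at small scales.

**Proposition 2.** *Under A3, every atom of averaged TD has mass at most $C\epsilon_n$. Least-squares TD has an atom of mass at least $cn^{-(|\mathsf Z|-1)/2}$.*

*Proof.* The first claim is Corollary 1. Least-squares TD is a function of the occupation counts of $(Z_k)$. Each count has variance $O(n)$, and the counts sum to $n$. By Chebyshev's inequality, with probability at least $1/2$ the vector of counts lies in a set of $O(n^{(|\mathsf Z|-1)/2})$ points. ∎

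## 6 Conclusion

For a finite chain, the law of the Polyak–Ruppert average follows a smooth density down to a scale between $e^{-cn^\delta}$ and $e^{-Cn}$. The smoothness comes from the step sizes, so no regularity of the noise distribution is needed. Our value of $\delta$ is small, and we have not determined the best one. The range $\gamma\le1/2$ and nonlinear recursions also remain open.

## References

[1] W. Albers, P. J. Bickel, W. R. van Zwet. Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Ann. Statist.* 4, 1976.

[2] J. Angst, G. Poly. A weak Cramér condition and application to Edgeworth expansions. *Electron. J. Probab.* 22, 2017.

[3] A. Baker. *Transcendental Number Theory.* Cambridge University Press, 1975.

[4] P. Bertail, S. Clémençon. Edgeworth expansions of suitably normalized sample mean statistics for atomic Markov chains. *Probab. Theory Related Fields* 130, 2004.

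[5] S. Bettin, G. Molteni, C. Sanna. Small values of signed harmonic sums. *C. R. Math.* 356, 2018.

[6] R. N. Bhattacharya, R. Ranga Rao. *Normal Approximation and Asymptotic Expansions.* Wiley, 1976.

[7] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79, 1999.

[8] B. Butyrin, E. Moulines, A. Naumov, S. Samsonov. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.

[9] Z.-J. Cai, Y.-J. Qin, Z.-S. Zhang. Berry–Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538, 2026.

[10] E. Carlen, É. Pardoux. Differential calculus and integration by parts on Poisson space. In *Stochastics, Algebra and Analysis in Classical and Quantum Dynamics*, Kluwer, 1990.

[11] D. Dolgopyat, K. Fernando. An error term in the central limit theorem for sums of discrete random variables. *Int. Math. Res. Not.*, 2023.

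[12] G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.* 19, 2015.

[13] P. K. Friz, J. Gatheral, R. Radoičić. Forests, cumulants, martingales. *Ann. Probab.* 50, 2022.

[14] F. Götze, C. Hipp. Asymptotic expansions for sums of weakly dependent random vectors. *Z. Wahrsch. Verw. Gebiete* 64, 1983.

[15] B. Klartag, S. Sodin. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56, 2012.

[16] V. Konakov, E. Mammen, L. Huang. Local limit theorems and strong approximations for Robbins–Monro procedures. arXiv:2304.10673, 2023.

[17] C. K. Lauand, S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834, 2024.

[18] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[19] S. Samsonov, M. Sheshukova, E. Moulines, A. Naumov. Statistical inference for linear stochastic approximation with Markovian noise. *Advances in Neural Information Processing Systems* 38, 2025.

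[20] R. Srikant. Rates of convergence in the central limit theorem for Markov chains, with an application to TD learning. arXiv:2401.15719, 2024.

[21] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.

[22] W. Wu, Y. Wei, A. Rinaldo. Uncertainty quantification for Markov chains with application to temporal difference learning. arXiv:2502.13822, 2025.

[23] Y. Zhang, Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.

## Appendix A. Moment bounds and martingale increments

We assume A1–A3 from now on. Lemmas 1 and 2 are variants of known estimates [17, 19]. We prove them in the form needed here.

Write $\varrho=4^{-1/t_{\rm mix}}$, $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$ and $\alpha_{j:k}=\sum_{i=j}^k\alpha_i$. Since $\alpha_{k-1}/\alpha_k=1+o(\alpha_k)$, for every $c>0$ we have $\alpha_j/\alpha_k\le Ce^{c\alpha_{j+1:k}}$ when $j\le k$. Comparison with an integral then gives, for $c>0$ and $r\ge0$,
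$$
\sum_{j\le k}\alpha_j^{1+r}e^{-c\alpha_{j+1:k}}\le C\alpha_k^r,\qquad \sum_{j\ge k}(j-k)^re^{-c\alpha_{k+1:j}}\le C\alpha_k^{-1-r}. \tag{10}
$$
The functions $\hat\varepsilon=\sum_{j\ge1}P^j\varepsilon$ and $\hat A=\sum_{j\ge1}P^j\tilde A$ are bounded. The variables
$$
\xi_k=\varepsilon_k+\hat\varepsilon_k-\hat\varepsilon_{k-1},\qquad \Xi_k=\tilde A_k+\hat A_k-\hat A_{k-1} \tag{11}
$$
are bounded martingale differences, and $\mathbb E[\xi_k\xi_k^\top]=\Sigma_\varepsilon+O(\varrho^k)$.

**Lemma 1.** *Let $p\ge2$.*

*(a) If the recursion starts at time $j$ from any pair $(x,z)$, then for $k\ge j$,*
$$
\|\Gamma_{j+1:k}\|_p+|G_{j+1:k}|\le Ce^{-c\alpha_{j+1:k}},\qquad\|x_k\|_p\le C(1+|x|).
$$

*(b) For deterministic matrices $B_j,\dots,B_k$,*
$$
\Big\|\sum_{i=j}^kB_i\tilde A_ix_{i-1}\Big\|_p\le C\Big[\Big(\sum_i|B_i|^2\|x_{i-1}\|_p^2\Big)^{1/2}+|B_j|+|B_k|+\sum_{i=j}^{k-1}\big(\alpha_i|B_i|+|B_{i+1}-B_i|\big)\Big]. \tag{12}
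$$
*The same bound holds for $\sum_iB_i\varepsilon_i$, with $\|x_{i-1}\|_p$ replaced by $1$.*

*(c) We have $\|x_k\|_p\le C\sqrt{\alpha_k}$, and $|\mathbb E[h(Z_k)x_k]|\le C\alpha_k\sup|h|$ for every bounded measurable $h$.*

*Proof.* (a) Choose a Hilbert norm $|\cdot|_*$ with $\langle y,\bar Ay\rangle_*\ge a_0|y|_*^2$ and $a_0>0$. For fixed $L$,
$$
\Gamma_{j+1:j+L}=I-\alpha_j\sum_{i=j+1}^{j+L}A_i+O(\alpha_j^2).
$$
By A1, the conditional mean of $\sum_i\tilde A_i$ given $\mathcal F_j$ has $*$-norm at most a constant $C_0$ that does not depend on $L$. Hence
$$
\mathbb E\big[|\Gamma_{j+1:j+L}\,y|_*^p\mid\mathcal F_j\big]\le\{1-p\alpha_j(La_0-C_0)+O(\alpha_j^2)\}|y|_*^p.
$$
Fix $L>C_0/a_0$ and iterate over blocks. The finitely many initial factors and the incomplete block change only the constant. The matrix $G$ is the case $\tilde A=0$. The bound on $x_k$ follows from (10) and
$$
x_k=\Gamma_{j+1:k}x-\sum_{i=j+1}^k\alpha_i\Gamma_{i+1:k}\varepsilon_i.
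$$

(b) Substitute (11). Apply Burkholder's inequality to the martingale part and sum the rest by parts, using $\|x_i\|_p\le C$ and $\|x_i-x_{i-1}\|_p\le C\alpha_i$.

(c) Apply (b) and (10) to
$$
x_k=G_{1:k}x_0-\sum_{i\le k}\alpha_iG_{i+1:k}(\varepsilon_i+\tilde A_ix_{i-1}).
$$
Consecutive weights differ by $O(\alpha_i^2e^{-c\alpha_{i+1:k}})$, which gives the first claim. If $\pi(h)=0$, then
$$
\mathbb E[h(Z_k)x_k]=\mathbb E[h(Z_k)]x_0+\sum_{i=1}^k\mathbb E\big[P^{k-i}h(Z_i)\,(x_i-x_{i-1})\big]=O(\alpha_k\sup|h|).
$$
Taking $h=P\tilde A$ gives $\mathbb Ex_k=(I-\alpha_k\bar A)\mathbb Ex_{k-1}+O(\alpha_k^2)$. By (10), $\mathbb Ex_k=O(\alpha_k)$, which covers constant $h$. ∎

**Lemma 2.** *For $1\le k\le n$, $|Q_k|\le C$ and $|Q_k-Q_{k-1}|\le C\alpha_k$. Moreover, (6) holds and $\Sigma_n\to\Sigma_\infty$.*

*Proof.* The first bound follows from (10). The second follows from $R_{k-1}-R_k=I-Q_k\bar A$ and $\alpha_{k-1}-\alpha_k=O(\alpha_k^2)$.

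Put $h_k=\alpha_{k+1}^{-1}-\alpha_k^{-1}$ and $E_k=R_k-\alpha_k^{-1}\bar A^{-1}$. Then $E_k=E_{k+1}(I-\alpha_{k+1}\bar A)+h_k\bar A^{-1}$, so
$$
Q_k-\bar A^{-1}=\alpha_k\bar A^{-1}\Big(\sum_{j=k}^{n-1}h_jG_{k+1:j}-\alpha_n^{-1}G_{k+1:n}\Big).
$$
In the range of (6), the last term is smaller than any power of $n$. Also $|h_j-h_k|\le C(j-k)k^{\gamma-2}$. By (10),
$$
Q_k-\bar A^{-1}=h_k\bar A^{-1}Q_k+O(k^{2\gamma-2}).
$$
Since $h_k=(\gamma/c_0)k^{\gamma-1}+O(k^{\gamma-2})$, substituting this identity into itself gives (6). The limit of $\Sigma_n$ follows from (6) and $|Q_k|\le C$. ∎

Let $\mathcal P_r$ be the space of functions $f(x,z)$ that are polynomials of degree at most $r$ in $x$, with bounded measurable coefficients. The norm $[f]=\sup_{|x|\le1,\,z}|f(x,z)|$ is equivalent to the supremum of the coefficients.

**Lemma 3.** *Let $f_k\in\mathcal P_r$ satisfy $[f_k]\le\omega_k$, where $(\omega_k)$ is nonincreasing. Put*
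$$
F_k(x,z)=\sum_{j=k}^{n-1}\mathbb E[f_j(x_j,Z_j)\mid x_k=x,\,Z_k=z].
$$
*Then $F_k(x_k,Z_k)-F_{k-1}(x_{k-1},Z_{k-1})$ is a polynomial of degree at most $r$ in $x_{k-1}$. Its coefficients are functions of $(Z_{k-1},Z_k)$ bounded by $C\omega_{k-1}$.*

*Proof.* The recursion is affine, so $F_k\in\mathcal P_r$. Its gradient is $\sum_j\mathbb E[\Gamma_{k+1:j}^\top\nabla f_j(x_j,Z_j)\mid x,z]$. Lemma 1(a) and (10) give $[\nabla F_k]\le C\omega_k/\alpha_k$. Hence, for $|x|\le1$ and $x'=x-\alpha_k\{A(z')x+\varepsilon(z')\}$,
$$
F_k(x',z')=F_k(x,z')+O(\omega_k).
$$
It follows that $F_{k-1}=PF_k+g_{k-1}$ with $[g_{k-1}]\le C\omega_{k-1}$, where $P$ acts on $z$ only. Thus $F_k=\sum_{j\ge k}P^{j-k}g_j$. By A1, its oscillation in $z$ is $O(\omega_k)$ for $|x|\le1$.

Together these bounds give $F_k(x',z')-F_{k-1}(x,z)=O(\omega_{k-1})$ for $|x|\le1$ and all $z,z'$. This bounds the coefficients. ∎

**Lemma 4.** *Let $D_k=\mathbb E[T_n|\mathcal F_k]-\mathbb E[T_n|\mathcal F_{k-1}]$. Then*
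$$
D_k=-Q_k(\xi_k+\Xi_kx_{k-1})+D_k', \tag{13}
$$
*where $D_k'$ is affine in $x_{k-1}$, with coefficients that are $O(\alpha_k)$ functions of $(Z_{k-1},Z_k)$. Moreover,*
$$
\mathbb E[D_k\xi_k^\top]=-Q_k\Sigma_\varepsilon+O(\alpha_k),\quad \mathbb E[D_kD_k^\top]=Q_k\Sigma_\varepsilon Q_k^\top+O(\alpha_k),\quad \mathbb ET_n=\sqrt n\,\mu_n+O(1). \tag{14}
$$

*Proof.* Put $y_k=\hat\varepsilon_k+\hat A_kx_k$. Substituting (11) into (5) and summing by parts gives
$$
T_n=R_0x_0-Q_0y_0-\sum_{k=1}^nQ_k(\xi_k+\Xi_kx_{k-1})+\sum_{k=1}^nv_k,
$$
where
$$
v_k=(Q_{k-1}-Q_k)y_{k-1}+\alpha_kQ_k\hat A_k(A_kx_{k-1}+\varepsilon_k).
$$
Each $v_k$ is affine in $x_{k-1}$ with coefficients $O(\alpha_k)$. Apply Lemma 3 with $f_{j-1}(x_{j-1},Z_{j-1})=\mathbb E[v_j|\mathcal F_{j-1}]$. The martingale increment of $\sum_jv_j$ at time $k$ is
$$
v_k+F_k(x_k,Z_k)-F_{k-1}(x_{k-1},Z_{k-1}),
$$
which proves (13).

For the first two formulas in (14), condition on $\mathcal F_{k-1}$. By Lemma 1(c), the terms that are linear or quadratic in $x_{k-1}$ have mean $O(\alpha_k)$. The same lemma gives $\mathbb Ev_k=\alpha_kQ_k\pi(\hat A\varepsilon)+O(\alpha_k^2)$. Since $\sum\alpha_k^2<\infty$, the third formula follows. ∎

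## Appendix B. Analytic functions with nearly integer values

**Lemma 5.** *For every large integer $m$ there are $p_0,\dots,p_{m^3}\in\{0,\pm1\}$ such that*
$$
p_0=1,\qquad\sum_lp_l\,l^j=0\quad\text{for }0\le j<m. \tag{15}
$$

*Proof.* Assign to each subset of $\{1,\dots,m^3\}$ its power sums of orders $0,\dots,m-1$. There are at most $(m^{3m}+1)^m<2^{m^3}$ possible vectors, so two distinct subsets share one. The difference of their indicators annihilates all polynomials of degree less than $m$. Translate it so that its first nonzero entry is at $0$, and change its sign if necessary. ∎

Write $\langle y\rangle=|e^{\mathrm iy}-1|$ for real $y$. This function is even and subadditive, and $\langle y\rangle\ge|y|/2$ for $|y|\le1$.

**Lemma 6.** *Fix $\eta\in(0,1)$ and let $m$ be large. Let $K\ge m^6$, $J\ge1$ and $N\ge2K+m^3J$ be integers. Suppose that $\varphi$ is holomorphic on*
$$
\mathcal D=\{s\in\mathbb C:\operatorname{dist}(s,[K,N])<\eta K\},
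$$
*is real on $[K,N]$, and satisfies $|\varphi|\le e^m$ on $\mathcal D$. Then, with $(p_l)$ from Lemma 5,*
$$
\sum_{s=K}^{2K-1}\min\Big(1,\Big|\sum_lp_l\,\varphi(s+lJ)\Big|^2\Big)\le C_\eta\,m^{11}\sum_{s=K}^N\langle\varphi(s)\rangle^2+Ke^{-2m}.
$$

*Proof.* Fix an integer $s\in[K,2K)$. Put
$$
\Psi(y)=\sum_lp_l\,\varphi(s+ly),\qquad a=\min(1,|\Psi(J)|),\qquad r=\eta K/m^3.
$$
The values of $s$ with $a<e^{-m}$ contribute at most $Ke^{-2m}$, so assume $a\ge e^{-m}$.

The function $\Psi$ is holomorphic and bounded by $e^{2m}$ within distance $r$ of $[0,J]$. By (15), it has a zero of order at least $m$ at $0$. The Schwarz lemma gives
$$
|\Psi(y)|\le e^{2m}100^{-m}<e^{-m}\qquad\text{for }|y|\le r/100.
$$
Let $y_*$ be the first point of $[0,J]$ at which $|\Psi|=a$. Then $y_*>r/100$, and $|\Psi|\le a$ on $\mathcal I=[y_*-r/100,\,y_*]$.

Let $\Psi_m$ be the Taylor polynomial of $\Psi$ at $y_*$ of degree $m-1$. By Cauchy's estimates, $|\Psi-\Psi_m|\le2e^{2m}100^{-m}\le a/10$ on $\mathcal I$. In particular $|\Psi_m|\le2a$ there.

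A. A. Markov's inequality states that a polynomial $f$ of degree at most $m$ satisfies $\sup_{\mathcal I}|f'|\le2m^2|\mathcal I|^{-1}\sup_{\mathcal I}|f|$. Thus $|\Psi_m'|\le400m^2a/r$ on $\mathcal I$. Since $|\Psi_m(y_*)|=a$, we obtain
$$
a/2\le|\Psi(y)|\le a\qquad\text{for }y_*-\frac r{1000m^2}\le y\le y_*.
$$
This interval contains $H\ge c_\eta K/m^5$ integers. At each of them,
$$
a^2/16\le\langle\Psi(y)\rangle^2\le2m^3\sum_{l=0}^{m^3}\langle\varphi(s+ly)\rangle^2.
$$
Put $\mathcal E=\sum_{k=K}^N\langle\varphi(k)\rangle^2$ and average over these integers $y$. For $l\ge1$ the map $y\mapsto s+ly$ is injective, so
$$
a^2\le32m^3\big(\langle\varphi(s)\rangle^2+m^3\mathcal E/H\big).
$$
Summing over the $K$ values of $s$ proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Put $t=\tau/\sqrt n$ and $\beta=3+4/(1-\gamma)$. Set
$$
m=\lceil2n^\delta\rceil,\quad \Lambda=\lceil m^3/\alpha_n\rceil,\quad K=\lfloor n/m^\beta\rfloor,\quad J=\lfloor n/(4m^3)\rfloor,\quad N=\lfloor n/2\rfloor.
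$$
Then $n^{-1/3}\le|t|\le e^{m/2}$. By (7), $\delta\le0.005\kappa$ and $\beta\delta\le0.055\kappa$, so $m^{3+\beta}=O(n^{0.07\kappa})$. Consequently, for $K\le s\le n$,
$$
m^6+\Lambda=o(K),\qquad 1\le\Lambda\alpha_s\le Cm^{3+\beta},\qquad m^3(\alpha_K+J^{\gamma-1})=o(K^{\gamma-1}). \tag{16}
$$
The last relation uses $\gamma>1/2$ for its first term and the choice of $\beta$ for its second.

### C.1 Reduction to one resampled block

For $k>\Lambda$, let $x_k^\circ$ be the value at time $k$ of (3) restarted from $0$ at time $k-\Lambda$. For $k\le\Lambda$, let $x_k^\circ=x_k$. Put $T_n^\circ=\sum_{k<n}x_k^\circ$. For $k>\Lambda$ we have $x_k-x_k^\circ=\Gamma_{k-\Lambda+1:k}\,x_{k-\Lambda}$, so Lemma 1 gives
$$
\|x_k-x_k^\circ\|_4\le Ce^{-cm^3}\qquad(k\le n). \tag{17}
$$
For $s\ge\Lambda$, the sum $\sum_{k=1}^{2\Lambda}x^\circ_{s+k}$ depends only on $s$ and the window $z=(Z_{s+j})_{-\Lambda<j\le2\Lambda}$. It equals
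$$
U(s;z)=-\sum_{k=1}^{2\Lambda}\ \sum_{j=k-\Lambda+1}^k\alpha_{s+j}\prod_{i=j+1}^k\big(I-\alpha_{s+i}A(z_i)\big)\,\varepsilon(z_j). \tag{18}
$$

Fix an integer $\ell$ with $m\le\ell\le\Lambda$. Since $\mathsf Z$ is Polish, there is a measurable bridge kernel that gives the law of $(Z_1,\dots,Z_\ell)$ given $(Z_0,Z_{\ell+1})$, for every starting point.

Let $(\zeta_j)_{j\in\mathbb Z}$ be a stationary chain. Obtain $\zeta'$ by redrawing $(\zeta_1,\dots,\zeta_\ell)$ from the bridge kernel and keeping all other coordinates. Both sequences have the same law. Define
$$
\Delta(s)=U(s;\zeta)-U(s;\zeta'),\qquad g(s)=\mathbb E\langle t^\top\Delta(s)\rangle^2,\qquad \mathcal S=\frac1\Lambda\sum_{s=K}^Ng(s).
$$
The pair $(\zeta,\zeta')$ is the same for all $s$.

**Lemma 7.** *For large $n$, $\ |\mathbb Ee^{\mathrm it^\top T_n}|\le2e^{-\mathcal S/16}+Cn|t|e^{-cm^3}$.*

*Proof.* By (17), replacing $T_n$ by $T_n^\circ$ costs at most the second term. Choose a residue class modulo $4\Lambda$ whose members $s_1<s_2<\cdots$ in $[K,N]$ satisfy $\sum_rg(s_r)\ge\mathcal S/4$.

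Condition on all $Z_k$ outside the blocks $(s_r,s_r+\ell]$. The blocks become independent bridges. The $r$-th block enters $T_n^\circ$ only through $U(s_r;\cdot)$, and that term involves no other block. The conditional characteristic function therefore has modulus $\prod_rw_r$, where $w_r$ is the modulus of the bridge average of $e^{\mathrm it^\top U(s_r;\cdot)}$.

The variable $w_r$ depends only on the window $(s_r-\Lambda,s_r+2\Lambda]$. Under stationarity,
$$
\mathbb E_\pi w_r^2=\mathbb E\cos\big(t^\top\Delta(s_r)\big)=1-g(s_r)/2.
$$
So $g(s_r)\le2$ and $\mathbb E_\pi w_r\le e^{-g(s_r)/4}$. By A1,
$$
\mathbb E[w_r\mid\mathcal F_{s_r-2\Lambda}]\le e^{-g(s_r)/4}(1+C\varrho^\Lambda).
$$
The variables $w_1,\dots,w_{r-1}$ are $\mathcal F_{s_r-2\Lambda}$-measurable, so successive conditioning finishes the proof. ∎

### C.2 Properties of $\Delta(s)$

Extend $\alpha_s=c_0(s+k_0)^{-\gamma}$ to the right half-plane by the principal branch. For $\eta\le1/4$, formula (18) then defines a holomorphic function of $s$ on the domain $\mathcal D$ of Lemma 6.

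**Lemma 8.** *There is a constant $\eta\in(0,1/4]$ such that $\sup_{\mathcal D}|\Delta|\le Cn^2$ with probability at least $1-Cne^{-cm}$.*

*Proof.* Consider the event that, along both $\zeta$ and $\zeta'$, every sum of $m$ consecutive values of $\tilde A$ in the window has norm at most $\eta m$. By (11) and Azuma's inequality, it has the stated probability.

Let $s\in\mathcal D$. Take $m$ consecutive factors of a product in (18), and let $h$ be $m$ times the modulus of their first step size. Then $h=o(1)$, and each of their step sizes equals $(h/m)\{1+O(\eta)+o(1)\}$. On our event their product is therefore
$$
I-h(\bar A+E),\qquad |E|\le C\eta+o(1).
$$
For a small fixed $\eta$, this matrix has norm at most $1$ in the complexification of $|\cdot|_*$. Any product of fewer than $m$ factors has norm $1+o(1)$. So all products in (18) are bounded by a constant, and $|U|\le C\Lambda^2\le Cn^2$. ∎

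Let $\mathcal M$ be the set of integers in $(\ell/3,2\ell/3]$. Put $Y=\sum_{j\in\mathcal M}\xi_j$, where $\xi_j$ is computed from $\zeta$ by (11).

**Lemma 9.** *For integers $K\le s\le N$,*
$$
\Big\|\Delta(s)+\sum_{j=1}^\ell Q_{s+j}\{\varepsilon(\zeta_j)-\varepsilon(\zeta_j')\}\Big\|_4\le Cm^{3+\beta}, \tag{19}
$$
$$
\mathbb E[\Delta(s)Y^\top]=-\sum_{j\in\mathcal M}Q_{s+j}\Sigma_\varepsilon+O(\ell\alpha_s). \tag{20}
$$

*Proof.* Run (3) once with $Z_k=\zeta_{k-s}$ and once with $Z_k'=\zeta'_{k-s}$, marking the second run by primes. The two truncated sums differ by exactly $\Delta(s)$. By (17),
$$
\|\Delta(s)-(T_n-T_n')\|_4\le Cne^{-cm^3}.
$$

For (19), formula (5) shows that it remains to bound
$$
\sum_{k>s}Q_k(\tilde A_kx_{k-1}-\tilde A_k'x_{k-1}').
$$
For $k>s+2\Lambda$, the matrices agree and so do the truncated iterates. These terms contribute $O(ne^{-cm^3})$. For $s<k\le s+2\Lambda$, apply (12) to each run separately. Lemmas 1(c) and 2 give the bound $C(\sqrt{\Lambda\alpha_s}+1+\Lambda\alpha_s)$. Now use (16).

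For (20), note that $\zeta_0$, $Y$ and $\zeta_{\ell+1}$ have a joint law within total variation $C\varrho^{\ell/3}$ of the product of their laws. Since $\mathbb EY=0$ and $|Y|\le C\ell$, the variable
$$
\mathbb E[Y\mid\zeta']=\mathbb E[Y\mid\zeta_0,\zeta_{\ell+1}]
$$
has $L^2$ norm at most $C\ell\varrho^{\ell/6}$. Also $\|T_n'\|_2\le Cn$, so $\mathbb E[T_n'Y^\top]$ is smaller than any power of $n$. Finally, $Y$ is a sum of martingale differences of the first run. Hence $\mathbb E[T_nY^\top]$ is the sum of $\mathbb E[D_k\xi_k^\top]$ over $k\in s+\mathcal M$, and (14) applies. ∎

### C.3 Completion of the proof

By Lemma 7 and $2\delta\le0.01\kappa$, it suffices to choose $\ell$ so that $\mathcal S\ge n^{\kappa/6}$. Put $u=t/|t|$.

*Case 1: $n^{-1/3}\le|t|\le n^{-\kappa/4}$.* Take $\ell=\min(\Lambda,\lfloor c_1|t|^{-2}\rfloor)$, where $c_1>0$ is a small constant. Then $m^{3+\beta}=o(\sqrt\ell)$. By (19) and (12),
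$$
\|u^\top\Delta(s)\|_4\le C\sqrt\ell.
$$
By (20), (6) and $\Sigma_\varepsilon\succ0$, we have $|\mathbb E[u^\top\Delta(s)\,Y]|\ge c\ell$. Since $\|Y\|_2\le C\sqrt\ell$, it follows that $\|u^\top\Delta(s)\|_2\ge c\sqrt\ell$. The constants in these two moment bounds do not depend on $c_1$.

Now use $\langle y\rangle^2\ge y^2-y^4/12$. For small $c_1$ this gives $g(s)\ge c|t|^2\ell$ for all $s\in[K,N]$. Hence
$$
\mathcal S\ge cn\min(|t|^2,\Lambda^{-1})\ge c\min(n^{1/3},\,n^{1-\gamma}m^{-3})\ge n^{\kappa/6}.
$$

*Case 2: $n^{-\kappa/4}\le|t|\le e^{m/2}$.* Take $\ell=\Lambda$. For $K\le s<2K$, put
$$
X_s=\sum_lp_l\,u^\top\Delta(s+lJ),\qquad\nu=\sqrt\Lambda\,K^{\gamma-1}.
$$
Since $\sum_lp_l=0$, we may replace each $Q_k$ by $Q_k-\bar A^{-1}$ when we insert (19) or (20) into $X_s$. From (19), (12) and (6),
$$
\|X_s\|_2\le Cm^3(\nu+m^{3+\beta}). \tag{21}
$$
From (20) and (6),
$$
\mathbb E[X_sY^\top]=-\frac\gamma{c_0}\sum_{j\in\mathcal M}(s+j)^{\gamma-1}\,u^\top\bar A^{-2}\Sigma_\varepsilon+O\big(\Lambda\{K^{2\gamma-2}+m^3J^{\gamma-1}+m^3\alpha_K\}\big).
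$$
The main term comes from $l=0$ and has norm at least $c\Lambda K^{\gamma-1}=c\nu\sqrt\Lambda$. By (16), the error is of smaller order.

Azuma's inequality gives $\mathbb P(|Y|>m\sqrt\Lambda)\le Ce^{-cm^2}$. By (21) and $|Y|\le C\Lambda$, that event contributes negligibly to $\mathbb E[X_sY^\top]$. Therefore $\mathbb E|X_s|\ge c\nu/m$.

Write $|X_s|=\min(1,|X_s|)\max(1,|X_s|)$ and apply the Cauchy–Schwarz inequality:
$$
\mathbb E\min(1,X_s^2)\ge\frac{(\mathbb E|X_s|)^2}{1+\mathbb EX_s^2}\ge c\,m^{-14-2\beta}\min(1,\nu^2).
$$
Since $\nu^2\ge cn^{3\gamma-2}$ and $|t|^2\ge n^{-\kappa/2}$,
$$
\mathbb E\min(1,|t|^2X_s^2)\ge c\,m^{-14-2\beta}\,n^{-\kappa/2}\min(1,n^{3\gamma-2}). \tag{22}
$$

On the event of Lemma 8, the function $\varphi=t^\top\Delta$ is bounded by $Cn^2e^{m/2}\le e^m$ on $\mathcal D$. Apply Lemma 6 to each realization in this event and take expectations:
$$
\sum_{s=K}^{2K-1}\mathbb E\min(1,|t|^2X_s^2)\le Cm^{11}\Lambda\,\mathcal S+CKne^{-cm}.
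$$
The last term is negligible by (22). We also have $K/\Lambda\ge cn^{1-\gamma}m^{-3-\beta}$ and $n^{1-\gamma}\min(1,n^{3\gamma-2})=n^\kappa$. Thus
$$
\mathcal S\ge c\,m^{-28-3\beta}\,n^{\kappa/2}.
$$
Since $(28+3\beta)\delta\le0.305\kappa$, the right side exceeds $n^{\kappa/6}$ for large $n$. ∎

## Appendix D. Proofs of Section 4

We may assume that $Z_0$ is deterministic. Otherwise, adjoin a starting state whose transition law is the law of $Z_1$, and set $A=\bar A$ and $b=\bar b$ there. This preserves A1, A2 and the law of $W_n$. Then (14) gives
$$
\mathbb EW_n=\mu_n+O(n^{-1/2}),\qquad\operatorname{Cov}(W_n)=\Sigma_n+O(n^{-\gamma})\to\Sigma_\infty\succ0. \tag{23}
$$

**Lemma 10.** *For $r\ge2$, $\ |\operatorname{cum}_r(\tau^\top W_n)|\le C|\tau|^rn^{1-r/2}$. For $M\ge4$ and $|\tau|\le n^{1/6}$,*
$$
\Big|\mathbb Ee^{\mathrm i\tau^\top W_n}-\exp\sum_{r=1}^M\frac{\mathrm i^r\operatorname{cum}_r(\tau^\top W_n)}{r!}\Big|\le Cn^{(3-M)/4}.
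$$

*Proof.* Fix a unit vector $u$. Let $\chi_{r,k}$ be the $r$-th conditional cumulant of $u^\top T_n$ given $\mathcal F_k$, and put $d_{r,k}=\chi_{r,k}-\chi_{r,k-1}$. For fixed $n$, the variable $T_n$ is bounded. The tower property therefore gives, for small complex $w$,
$$
\mathbb E\Big[\exp\sum_{r\ge1}\frac{w^rd_{r,k}}{r!}\,\Big|\,\mathcal F_{k-1}\Big]=1. \tag{24}
$$
Comparing coefficients of $w^r$ for $r\ge2$ yields
$$
\mathbb E[d_{r,k}|\mathcal F_{k-1}]=-\mathbb E[\mathcal B_r(d_{1,k},\dots,d_{r-1,k})|\mathcal F_{k-1}].
$$
Here $\mathcal B_r$ is a universal polynomial, homogeneous of weight $r$ when its $j$-th argument has weight $j$.

We claim that $d_{r,k}$ is a polynomial of degree at most $r$ in $x_{k-1}$, whose coefficients are functions of $(Z_{k-1},Z_k)$ bounded uniformly in $k$ and $n$. For $r=1$ this is (13).

Suppose the claim holds below $r$. Then $\mathbb E[\mathcal B_r|\mathcal F_{k-1}]=f_{k-1}(x_{k-1},Z_{k-1})$, with $f_{k-1}\in\mathcal P_r$ and $[f_{k-1}]\le C$. Since $\chi_{r,n}=0$, we get $\chi_{r,k}=F_k(x_k,Z_k)$ in the notation of Lemma 3. That lemma proves the claim for $r$. By Lemma 1(a), the same representation gives
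$$
|\chi_{r,k}|\le Cn(1+|x_k|)^r\qquad(r\ge2). \tag{25}
$$
Taking $k=0$ proves the cumulant bound.

Now let $\tau=\lambda\sqrt n\,u$ with $0\le\lambda\le n^{-1/3}$. Define
$$
L_k=\sum_{r=1}^M\frac{(\mathrm i\lambda)^r\chi_{r,k}}{r!},\qquad\sigma=n\wedge\min\{k:|x_k|>n^{1/12}\}.
$$
By Lemma 1, $\mathbb P(\sigma<n)$ is smaller than any power of $n$. For $k\le\sigma$ we have $|x_k|\le Cn^{1/12}$. Since $\chi_{2,k}\ge0$, (25) gives
$$
\operatorname{Re}L_k\le Cn\sum_{r=4}^M(\lambda n^{1/12})^r\le C.
$$

On $\{\sigma\ge k\}$, consider the entire function
$$
w\mapsto\mathbb E\Big[\exp\sum_{r\le M}\frac{w^rd_{r,k}}{r!}\,\Big|\,\mathcal F_{k-1}\Big]-1.
$$
By the claim, it is bounded by $C$ for $|w|\le n^{-1/12}$. By (24), it vanishes to order $M+1$ at $0$. The Schwarz lemma bounds its value at $\mathrm i\lambda$ by $Cn^{-(M+1)/4}$.

Summing over $k$ gives $|\mathbb Ee^{L_\sigma}-e^{L_0}|\le Cn^{(3-M)/4}$. Finally, $L_n=\mathrm i\tau^\top W_n$ and $|\mathbb Ee^{L_\sigma}-\mathbb Ee^{L_n}|\le C\,\mathbb P(\sigma<n)$. ∎

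### D.1 Proof of Theorem 2

The bound on the coefficients of $\Pi_{n,j}$ follows from Lemma 10.

*Low frequencies.* Let $|\tau|\le n^{1/6}$ and $M\ge q+4$. By Lemma 10, the function
$$
w\mapsto\exp\sum_{r=3}^Mw^{r-2}\,\frac{\mathrm i^r\operatorname{cum}_r(\tau^\top W_n)}{r!}
$$
is bounded by $C$ on the disc of radius $2\sqrt n/\max(1,|\tau|)^3$. This radius is at least $2$. By Cauchy's estimates, the value at $w=1$ differs from $\sum_{j\le q}\Pi_{n,j}(\tau)$ by at most $Cn^{-(q+1)/2}(1+|\tau|)^{3q+3}$. Multiply by the Gaussian factor, use (23), and take $M$ large in Lemma 10. This gives
$$
\int_{|\tau|\le n^{1/6}}\big|\mathbb Ee^{\mathrm i\tau^\top W_n}-\widehat{\psi}_{n,q}(\tau)\big|\,d\tau\le Cn^{-(q+1)/2}. \tag{26}
$$

*The smoothed density.* Let $h=\exp(-n^\delta/2)$, let $\mathsf g$ be an independent standard Gaussian vector, and let $f_n$ be the density of $\tilde W_n=W_n+h\mathsf g$. We apply Fourier inversion to $f_n-\psi_{n,q}$.

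- For $|\tau|\le n^{1/6}$, use (26) and $e^{-h^2|\tau|^2/2}=1+O(nh^2)$.
- For $n^{1/6}\le|\tau|\le e^{n^\delta}$, Theorem 1 bounds the integral of $|\widehat f_n|$ by $C\exp(dn^\delta-n^{2\delta})$.
- For $|\tau|\ge e^{n^\delta}=h^{-2}$, the integral of $e^{-h^2|\tau|^2/2}$ is smaller than any power of $n$. So is the integral of $|\widehat\psi_{n,q}|$ over $|\tau|\ge n^{1/6}$.

Therefore, for every $q$,
$$
\sup|f_n-\psi_{n,q}|\le Cn^{-(q+1)/2}. \tag{27}
$$

The same bound holds in $L^1$. On the ball of radius $n^{q+1}$ around $\mathbb EW_n$, use (27) with an order $q'$ large enough to absorb the volume of the ball. Outside the ball, use Chebyshev's inequality for $f_n$ and the Gaussian tail of $\psi_{n,q'}$. Finally, $\int|\psi_{n,q'}-\psi_{n,q}|\le Cn^{-(q+1)/2}$. Hence, for every Borel set $B$,
$$
\Big|\mathbb P(\tilde W_n\in B)-\int_B\psi_{n,q}\Big|\le Cn^{-(q+1)/2}\min(1,\operatorname{vol}B). \tag{28}
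$$

*Removing the smoothing.* Let $B$ be convex and put $\rho=\sqrt h$. Then
$$
|\mathbb P(W_n\in B)-\mathbb P(\tilde W_n\in B)|\le\mathbb P(h|\mathsf g|>\rho)+\mathbb P\big(\operatorname{dist}(\tilde W_n,\partial B)\le\rho\big).
$$
The first term is at most $dh$. By Steiner's formula and the monotonicity of surface area for convex sets, the $\rho$-neighbourhood of $\partial B$ meets any ball of radius $L\ge1$ in volume at most $C\rho L^{d-1}$. Since $f_n\le C$ by (27), Chebyshev's inequality bounds the second term by $C\rho L^{d-1}+CL^{-2}$.

With $L=\rho^{-1/(d+1)}$, the total is $O(\rho^{2/(d+1)})=O(\epsilon_n)$. Together with (28), this proves (8). ∎

### D.2 Proof of Corollary 1

By (23), the density of $\mathcal N(\mu_n,\Sigma_n)$ differs from $\psi_{n,0}$ by $O(n^{-1/2})$, both uniformly and in $L^1$. Theorem 2 with $q=0$ gives the first claim.

A hyperplane is a convex set of volume zero, which gives the second. For the third, divide the first bound by $\operatorname{vol}B_n(y)$ and use $\mu_n=O(n^{1/2-\gamma})$ and $\Sigma_n\to\Sigma_\infty$. ∎
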